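\documentclass[a4paper,11pt,fleqn]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand*{\defeq}{\coloneqq}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\cost}{cost}

\title{A Short Analysis of the Generalized Harmonic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many bin-packing algorithms are analyzed by bounding the total harmonic weight of a bin.
Sharma determined the best bound for the harmonic function with
$k \ge 2$ size classes and slope $1 \le \mu < 2$ on the smallest class.
We give a short, self-contained proof of his formula, valid for all $k \ge 1$ and $\mu \ge 1$.
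One monotonicity observation replaces the case analysis in the upper bound.
\end{abstract}

\setlength{\parskip}{0.6em}
\setlength{\parindent}{0pt}

\section{Introduction}

In bin-packing, items of size at most 1 must be placed in as few unit bins as possible.
A standard way to analyze an algorithm is to give the items weights that pay for the bins it opens,
and then ask how much weight one bin can hold.
This amount is called the \emph{max-knapsack-profit} of the weight function.

Lee and Lee \cite{leelee} analyzed their online algorithm using the \emph{harmonic function},
which rounds sizes above $1/k$ up to unit fractions
and multiplies the other sizes by $\mu = k/(k-1)$.
Caprara \cite{caprara} used the slope $\mu = k/(k-2)$ for geometric bin-packing.
Sharma \cite{sharma} unified these variants by finding the max-knapsack-profit
for every $k \ge 2$ and $1 \le \mu < 2$.
His formula is the subject of this note.

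The classical approach to the upper bound follows a packing for as long as it agrees
with the greedy one, and then estimates the remaining items.
It goes back to Lee and Lee, and to the analysis of Next-Fit-Decreasing
by Baker and Coffman \cite{baker}.
Gajjala and Khan \cite[Lemma E.3]{gajjala} recently gave a concise version for
the function $1/\lfloor 1/x \rfloor$.
That function has neither a cutoff $k$ nor a slope $\mu$,
and their lemma gives only the limiting bound $1.69103\ldots$.
With a cutoff, the greedy sequence stops, and the densest remaining item
may come from either piece of the function.
Sharma's proof, the only one we know for general $k$ and $\mu$, handles this with
a comparison of greedy prefixes, a structural lemma about optimal solutions,
and an estimate in two cases according to where the solution leaves the greedy sequence
\cite[Lemmas 11--13]{sharma}.

We keep Sharma's integer program and greedy solution,
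as well as the classical step of deleting a greedy prefix.
Our contribution is the way the remaining items are handled.
If $c_i$ is the positive part of the $i$th coefficient of the program,
extended by zero past the cutoff, then $i(i+1)c_i$ is non-increasing.
It follows that all the remaining items together gain no more than
\emph{the first missing greedy item alone}.
For $1/\lfloor 1/x \rfloor$ this amounts to the classical estimate,
but in this form it holds equally before and after the point where the greedy solution stops.
The three lemmas are thus replaced by a few lines with no cases and no induction,
and the stopping point plays no part in the upper bound.

\subsection{Preliminaries}

Fix an integer $k \ge 1$ and a real number $\mu \ge 0$.
An item of size $x \in [0,1]$ is \emph{small} if $x \le 1/k$.
Any other item has a \emph{type}: the integer $i < k$ with $1/(i+1) < x \le 1/i$.

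\begin{definition}
The harmonic function $f_k$ assigns profit $1/i$ to an item of type $i$,
and profit $\mu x$ to a small item of size $x$.
Its max-knapsack-profit $T(k,\mu)$ is the supremum of the total profit
over finite lists of items of total size at most 1.
\end{definition}

Let $r_1 \defeq 1$ and $r_{j+1} \defeq r_j(r_j+1)$, giving the sequence $1, 2, 6, 42, \ldots$.
Since $1/(r_j+1) = 1/r_j - 1/r_{j+1}$, for every $t \ge 0$ we have
\begin{equation}
\label{eq:telescope}
\sum_{j=1}^{t} \frac{1}{r_j+1} = 1 - \frac{1}{r_{t+1}}.
\end{equation}

For a finite multiset $N$ of positive integers, summing with multiplicity, put
\[ \cost(N) \defeq \sum_{i \in N} \frac{1}{i+1},
\qquad
\score(N) \defeq \mu + \sum_{i \in N} \left(\frac{1}{i} - \frac{\mu}{i+1}\right). \]
Call $N$ \emph{feasible} if its elements are less than $k$ and $\cost(N) < 1$.
Let $\IP(k,\mu)$ be the problem of maximizing $\score(N)$ over feasible $N$.
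With the multiplicities as variables, this is the integer program of \cite{sharma}.%
\footnote{The program is printed there with ``min'', but is treated throughout as a maximization.
Our $T(k,\mu)$ is denoted there by $\opt(\operatorname{LP}(k,\mu))$.}

\subsection{Formal Statement of Results}

The first statement is Sharma's reduction \cite[Theorem 1]{sharma},
which we include to keep the argument self-contained.

\begin{theorem}
\label{thm:reduction}
For $k \ge 1$ and $\mu \ge 0$, we have $T(k,\mu) = \opt(\IP(k,\mu))$.
\end{theorem}

The main theorem evaluates this quantity.

\begin{theorem}
\label{thm:main}
Let $k \ge 1$ and $\mu \ge 1$.
Let $Q$ be the number of indices $j$ with $r_j < k$ and $(\mu-1)r_j < 1$. Then
\[ \opt(\IP(k,\mu)) = \sum_{j=1}^{Q+1} \frac{1}{r_j} + \frac{\mu-1}{r_{Q+1}}. \]
\end{theorem}

As $r_j$ is an integer, the two conditions on it say that
$r_j \le \lceil 1/\max(\mu-1, 1/k) \rceil - 1$.
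So for $k \ge 2$ and $1 \le \mu < 2$ this is exactly \cite[Theorem 2]{sharma}.
For $k = 1$ or $\mu \ge 2$, which are treated separately there,
we have $Q = 0$ and the value is $\mu$.

Finally, Section~\ref{sec:limit} recovers the monotone convergence to $1.69103\ldots$
for the three sequences of slopes considered in \cite{sharma}.

\section{Reduction to an Integer Program}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Take a list of total size at most 1, and let $N$ be the multiset of types of its non-small items.
An item of type $i$ is strictly larger than $1/(i+1)$, so $N$ is feasible.
The difference $f_k(x) - \mu x$ is zero for a small item
and at most $1/i - \mu/(i+1)$ for an item of type $i$.
Summing over the list shows that its profit is at most $\score(N)$.

Conversely, given a feasible $N$, take an item of size $1/(i+1) + \eps$ for each $i \in N$.
For sufficiently small $\eps > 0$, these items have the prescribed types and total size below 1.
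Add small items to bring the total to exactly 1.
The profit is $\score(N) - \mu\eps|N|$, and we let $\eps \to 0$.
\end{proof}

\section{Greedy Solution and Lower Bound}

From now on, $\mu \ge 1$. For every positive integer $i$, define
\[ g(i) \defeq \begin{cases}
\max(0,\; 1 - (\mu-1)i) & i < k \\
0 & i \ge k
\end{cases}
\qquad\text{and}\qquad
c_i \defeq \frac{g(i)}{i(i+1)}. \]
The function $g$ is non-negative and non-increasing.
For $i < k$, the \emph{gain} $c_i$ is the positive part of
the coefficient $1/i - \mu/(i+1)$ in the score.
Also, $c_{r_j} > 0$ exactly when $j \le Q$.

By \eqref{eq:telescope}, the greedy solution $G \defeq \{r_1, \ldots, r_Q\}$ is feasible, and
\begin{equation}
\label{eq:greedy}
\mu + \sum_{j \ge 1} c_{r_j} = \score(G)
= \sum_{j=1}^{Q} \frac{1}{r_j} + \frac{\mu}{r_{Q+1}}.
\end{equation}
The right-hand side equals the value claimed in Theorem~\ref{thm:main}.

\section{Upper Bound}

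\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to show that $\score(N) \le \score(G)$ for every feasible $N$.
Let $r = r_q$ be the first of $r_1, r_2, \ldots$ that does not occur in $N$.
Delete one copy of each of $r_1, \ldots, r_{q-1}$ from $N$, and call the remainder $M$.
By \eqref{eq:telescope}, $\cost(M) < 1/r$.
Hence every $i \in M$ satisfies $i \ge r$, and in fact $i \ge r+1$ because $r \notin N$.
As $g$ is non-negative and non-increasing,
\[ \sum_{i \in M} c_i
= \sum_{i \in M} \frac{g(i)}{i} \cdot \frac{1}{i+1}
\le \frac{g(r)}{r+1} \cost(M)
\le \frac{g(r)}{r+1} \cdot \frac{1}{r}
= c_r. \]
Restoring the deleted elements and using \eqref{eq:greedy}, we get
\[ \score(N) \le \mu + \sum_{i \in N} c_i
\le \mu + \sum_{j=1}^{q} c_{r_j} \le \score(G). \qedhere \]
\end{proof}

The assumption $\mu \ge 1$, which makes $g$ non-increasing, cannot simply be dropped.
For $k = 5$ and $\mu = 0$ the formula would give $3/2$,
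whereas $\{1,3,4\}$ has cost $19/20$ and score $19/12$.

\section{Limiting Behavior}
\label{sec:limit}

The left-hand side of \eqref{eq:greedy} does not mention $Q$,
which makes it convenient for comparing different parameters.
Let $S_\infty \defeq \sum_{j \ge 1} 1/r_j = 1.69103\ldots$.

\begin{theorem}
\label{thm:limit}
If $k \ge 1$ and $\mu \ge 1 + 1/k$, then
\[ T(k,\mu) = \sum_{j \ge 1} \max\left(\frac{1}{r_j},\; \frac{\mu}{r_j+1}\right). \]
In this range, $T(k,\mu)$ is therefore independent of $k$ and non-decreasing in $\mu$,
and it satisfies $S_\infty \le T(k,\mu) \le \mu S_\infty$.
\end{theorem}
\begin{proof}
For $i \ge k$ we have $(\mu-1)i \ge 1$,
so $c_i = \max(0,\, 1/i - \mu/(i+1))$ now holds for every $i$.
By Theorems~\ref{thm:reduction} and~\ref{thm:main} and \eqref{eq:greedy},
$T(k,\mu) = \mu + \sum_{j \ge 1} c_{r_j}$.
Use \eqref{eq:telescope} to write $\mu = \sum_{j \ge 1} \mu/(r_j+1)$,
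and add the two series termwise to obtain the formula.
Its $j$th term lies between $1/r_j$ and $\mu/r_j$, which gives the bounds.
\end{proof}

For $k \ge 3$, let $\mu_k$ be one of the sequences
$k/(k-1)$, $k/(k-2)$ and $k(k-2)/(k^2-3k+1)$.
Then $1/(\mu_k - 1)$ equals $k-1$, $(k-2)/2$ and $k - 2 - 1/(k-1)$, respectively.
Each of these lies in $(0,k]$ and increases to infinity,
so $\mu_k \ge 1 + 1/k$ and $\mu_k$ decreases to 1.
By Theorem~\ref{thm:limit}, $T(k,\mu_k)$ is non-increasing in $k$ and converges to $S_\infty$.

\end{document}
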